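# Before the Threshold: Exact Equilibria and Growing Coalitions under a Pure Tipping Threat

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how an anticipated tipping threshold affects the climate coalition game of Cai, Cui, Duan, and Zhu before it is reached. To isolate the threat, we assume that damages begin at the threshold. For any number of heterogeneous regions and any coalition, we determine when a differentiable Markov equilibrium exists, prove that it is unique, and solve it through a complete set of explicit conserved quantities. We then take $n\ge3$ identical regions, no connection or sanctions, and a tipping loss independent of membership. Among coalitions for which the equilibrium exists, the largest internally stable one never shrinks as temperature rises. Its maximum size, over all losses and temperatures, is asymptotic to $2n^{1/3}$.

---

Dangerous temperature levels are identified long before they are reached. Much climate negotiation therefore takes place while a threshold is in sight but has not yet done harm. Abatement in this period buys time, and the value of joining a coalition depends on how much time a new member adds.

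Cai, Cui, Duan, and Zhu (2025), henceforth CCDZ, study coalitions in a differential game whose tipping hazard switches on at a known temperature. Their simulations show coalitions contracting with warming and with the threat of tipping. Below the threshold, they take value functions to be quadratic (their Lemma 1). For the grand coalition, the only concave quadratic solution is the value without tipping. Yet the proof of their Theorem 2 uses the fact that the threat strictly lowers the value at the threshold. A coalition that foresees the threshold has a continuous value function, so both properties cannot hold for it. Their solution is best read as describing regions that react only once the hazard is active. We ask what regions do when they see the threshold coming.

The difficulty is that the equilibrium is nonlinear, while a coalition facing outsiders makes the game asymmetric. Nonlinear Markov equilibria have been characterized for symmetric players (Tsutsui and Mino 1990; Dockner and Long 1993; Jaakkola and Wagener 2020). The related game of contributing to a discrete project also has an explicit symmetric solution (Kessing 2007; see also Cvitanić and Georgiadis 2016). Bowen, Georgiadis, and Lambert (2019) obtain qualitative results for two unequal contributors. We know of no explicit solution of either nonlinear game for arbitrarily many unequal players.

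Standard participation models predict small or ineffective coalitions (Carraro and Siniscalco 1993; Barrett 1994), with membership falling as pollution accumulates (Rubio and Ulph 2007). Thresholds are known to help when cooperation prevents a catastrophe (Barrett 2013; Emmerling et al. 2021; Wagener and de Zeeuw 2021). Fudenberg and Koh (2026) find a related restraint between two competing firms. Our mechanism is different: the threshold is reached in every equilibrium we compare, and coalitions only postpone it.

We keep the benefit functions and temperature dynamics of CCDZ, set damages below the threshold to zero, and follow them in requiring differentiable values. There are three findings.

*Emissions.* The game with $N$ unequal players can be integrated completely. Its equilibrium is determined by $N-1$ independent rational conserved quantities and one logarithmic equation for temperature. The arrival date is explicit, and abatement postpones it by less than the reciprocal of the discount rate.

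*Membership.* Take identical regions, no connection or sanctions, and a tipping loss independent of membership. Once a coalition is internally stable, it remains so up to the threshold. A version of this result holds for heterogeneous grand coalitions with fixed loss shares.

*Size.* In the same identical-region setting, we find the stable size explicitly in a many-region limit. It is three or four far from the threshold and can be arbitrarily large close to it. The largest internally stable size attainable with $n$ regions is asymptotic to $2n^{1/3}$.

Section I sets out the model and the theorems. Section II gives examples and extensions, including a stochastic hazard and small continuous damages. Section III concludes, and the appendices contain the proofs.

## I. Model

### A. Principal Assumptions

**Benefits and Players:** Region $i$ earns $w_i(\alpha_iq_i-\beta_iq_i^2/2)$ from emissions $q_i\in\mathbb R$, where $w_i,\alpha_i,\beta_i>0$. The weight is $1+\tau$ for a member with connection rate $\tau$, and $1-\tau_2$ for an outsider with sanction rate $\tau_2$. The coalition $\mathcal S$ acts as one player, as does each outsider. Players are indexed by $k=1,\dots,N$ and discount at rate $r>0$.

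**Temperature:** Warming is $\dot T=\lambda\sum_iq_i$, with $\lambda>0$. Define

$$
E=\lambda\sum_i\frac{\alpha_i}{\beta_i},\qquad
u_k=\lambda\sum_{i\in k}\Big(\frac{\alpha_i}{\beta_i}-q_i\Big),\qquad
b_k=\lambda^2\sum_{i\in k}\frac1{w_i\beta_i}.
$$

Here $E$ is unabated warming and $u_k$ is player $k$'s abatement. Its least cost is $u_k^2/(2b_k)$. With $U=\sum_ku_k$, the speed of warming is

$$
\dot T=f=E-U.
$$

**Pure Threat:** There are no damages below the threshold $\underline T$. At the first time $t^*$ that temperature reaches $\underline T$, player $k$ incurs a continuation loss $L_k>0$. It therefore minimizes

$$
\int_0^{t^*}e^{-rt}\frac{u_k^2}{2b_k}\,dt+e^{-rt^*}L_k,
$$

where the last term is zero if $t^*=\infty$. We call this the *approach game*. The loss $L_k$ may be a lump sum or the equilibrium loss in a subsequent game with stochastic tipping. Player $k$'s *stake* is $\bar c_k=2rb_kL_k$.

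### B. Decisions before the Threshold

A *differentiable equilibrium* is a profile of locally Lipschitz strategies $u_k(T)$ on $(-\infty,\underline T)$ that are best responses from every initial temperature and have continuously differentiable loss functions $J_k$.

Dynamic programming gives $u_k=b_kJ_k'$ and $rJ_k=u_k^2/(2b_k)+fJ_k'$. With $c_k=2rb_kJ_k$, these Hamilton–Jacobi–Bellman (HJB) equations become

$$
c_k=u_k(2f+u_k),\qquad c_k'=2ru_k. \tag{1}
$$

Define

$$
G(f;c)=f+\sum_k\Big(\sqrt{f^2+c_k}-f\Big).
$$

**Proposition 1.** *The approach game has a differentiable equilibrium if and only if*

$$
\min_{f\ge0}G(f;\bar c)\le E. \tag{2}
$$

*That equilibrium is unique. Each $u_k$ is positive and strictly increasing, from zero at $-\infty$ to*

$$
\bar u_k=\sqrt{\bar f^{\,2}+\bar c_k}-\bar f \tag{3}
$$

*at the threshold, where $\bar f$ is the largest root of $G(f;\bar c)=E$. From any initial temperature $T$,*

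$$
0<t^*-\frac{\underline T-T}{E}<\frac1r .
$$

*Proof.* See Appendix A.1.

Thus the threat affects emissions at every temperature. At a discount rate of 3 percent, however, no coalition satisfying (2) buys more than $33\frac13$ years.

To solve (1), we encode all abatement levels as the poles of one rational function. This device is borrowed from dispersionless integrable systems (see Takasaki and Takebe 1995), although no result from that theory is needed. Let

$$
R(\xi)=\frac{(\xi+f)\,\xi^{N-1}}{\prod_k(\xi-u_k)},\qquad
\Lambda(u)=\sum_v\operatorname*{Res}_{\xi=v}\big[R(\xi)\log\xi\big],
$$

where $v$ runs over the distinct values of the $u_k$. Bars denote limits at the threshold.

**Theorem 1.** *Consider the approach game with arbitrary stakes satisfying (2). Its differentiable equilibrium has the following properties.*

1. *Abatement levels are ranked as the stakes are, and the residue of $R$ at each pole is independent of temperature. In particular, if player $k$'s stake differs from all others, then*
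$$
I_k=(f+u_k)\prod_{j\ne k}\frac{u_k}{u_k-u_j} \tag{4}
$$
*is constant.*

2. *Temperature satisfies*
$$
r(\underline T-T)=\Lambda(\bar u)-\Lambda(u)-(\bar U-U). \tag{5}
$$
*When all stakes differ, $\Lambda(u)=\sum_kI_k\log u_k$.*

3. *The product $f^{N-1}\prod_ku_k$ grows over time at the constant rate $Nr$. Hence*
$$
t^*=\frac1{Nr}\log\frac{\bar f^{\,N-1}\prod_k\bar u_k}{f^{N-1}\prod_ku_k}.
$$

4. *The conserved residues and (5) determine the equilibrium. It is their only continuous solution that gives equal abatement to players with equal stakes, satisfies $u\le\bar u$, and tends to $\bar u$ at the threshold.*

*Proof.* See Appendix B.1.

Theorem 1 replaces $N$ coupled differential equations with elementary equations whose constants come from the single scalar root $\bar f$. Losses then follow from (1). It covers every coalition and all connection and sanction rates for which (2) holds. For $N=1$, part 3 is Hotelling's rule.

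### C. Loss Sharing and Coalition Stability

For the membership results we set $\tau=\tau_2=0$, so that regions compare coalitions by their losses alone. Member $i$ bears a fixed share $\omega_i>0$ of the coalition's loss. Identical regions share equally, as they do under both allocation mechanisms in CCDZ.

Call a coalition *admissible* if it satisfies (2). As in CCDZ, each coalition is valued with its membership held fixed. Suppose that $\mathcal S$ and every $\mathcal S\setminus\{i\}$ are admissible. Then $\mathcal S$ is *internally stable* at $T$ if

$$
\omega_iJ_{\mathcal S}(T;\mathcal S)\le J_i(T;\mathcal S\setminus\{i\})
\qquad\text{for all }i\in\mathcal S.
$$

When its one-member extensions are admissible, it is *externally stable* if no outsider strictly gains by joining. A singleton represents noncooperation and counts as internally stable.

### D. Coalition Dynamics

Equation (3) reveals a force in favor of membership. Abatement at the threshold decreases with the speed of warming, because a given cut buys less time when warming is fast. A departure that speeds up warming therefore also discourages the outsiders. Kessing (2007) finds a similar complementarity among agents who hasten a project. The next theorem describes how membership responds along the approach.

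**Theorem 2.** *Consider the approach game without connection or sanctions and with fixed loss shares. Let $\mathcal S$ and every $\mathcal S\setminus\{i\}$ be admissible. Suppose that $\mathcal S$ has a largest stake in its game, that each member $i$ has a smallest stake after leaving, and that for each $i$ the stakes are not all equal in at least one of these two games. Then:*

1. *The temperatures at which $\mathcal S$ is internally stable form an interval, possibly empty.*
2. *If $\omega_iL_{\mathcal S}(\mathcal S)\le L_i(\mathcal S\setminus\{i\})$ for all members, then internal stability at one temperature implies strict internal stability at every higher temperature below $\underline T$.*

*Proof.* See Appendix B.2.

Part 1 allows continuation losses to depend on membership. The condition in part 2 holds with equality when regional losses $L_i$ are independent of membership and shares are proportional to them. In that case, the ranking assumptions hold for a heterogeneous grand coalition whenever each region's stake is below that of the remaining bloc.

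Now take $n\ge3$ identical regions with a common loss $L$, independent of membership. Write $\bar c=2rbL$ for one region's stake. A coalition of size $m$ has stake $m^2\bar c$. The function $m\mapsto\sqrt{f^2+m^2\bar c}-f$ is convex and vanishes at zero, so it is superadditive. Admissibility of size $m$ therefore implies admissibility of size $m-1$, and Theorem 2 applies to every admissible $m\ge2$.

Let $m^*(T)$ be the largest admissible, internally stable size. It follows that **$m^*(T)$ is nondecreasing in temperature**. The last theorem measures its growth.

**Theorem 3.** *Consider the approach game with identical regions, no connection or sanctions, and a common loss independent of membership.*

1. *Fix $E$, $r$, and $A\in(0,\frac12)$, and let $\bar c=2A(1-A)E^2/n$. For $T<\underline T$, define $a\in(0,A)$ and $\mu(T)$ by*
$$
\frac{r(\underline T-T)}E=\log\frac Aa-2(A-a), \tag{6}
$$
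$$
\mu(T)=\frac4\Gamma-1,\qquad
\Gamma=\frac{2(1-a)}{A-a}\log\frac{1-a}{1-A}-\frac1{1-A}. \tag{7}
$$
*If $\mu(T)$ is not an integer, then $m^*(T)=\lfloor\mu(T)\rfloor$ for all large $n$, and this is the only admissible size that is both internally and externally stable. The function $\mu$ increases strictly, from a limit in $(3,4.18)$ at $-\infty$ to $(3-2A)/(1-2A)$ at the threshold.*

2. *As $n\to\infty$, the maximum of $m^*(T)$ over all losses and all temperatures below the threshold is $(2+o(1))n^{1/3}$.*

*Proof.* See Appendix B.3.

In part 1, $a$ is the limiting share of emissions currently abated, and $A$ is that share at the threshold. Part 2 concerns internal stability only.

## II. Results

### A. The Grand Coalition and a Single Defector

A defection from the grand coalition leaves two players, however many regions there are. For two unequal players, (4) says that the odds ratio

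$$
\frac{u_1/(E-u_1)}{u_2/(E-u_2)}
$$

is constant throughout the approach.

Normalize $E=1$ and let $\kappa_k=\lim_{T\to-\infty}e^{r(\underline T-T)}J_k/L_k$. This is player $k$'s loss far from the threshold, relative to its loss when nobody abates. Equations (1), (4), and (5) give

$$
\kappa_{\rm grand}=\frac{e^{-\bar u}}{1-\bar u/2},\qquad
\kappa_2=\frac{e^{-\bar u_1-\bar u_2}}{1-\bar u_1-\bar u_2/2}
\Big(\frac{1-\bar u_1}{1-\bar u_2}\Big)^{I_1},
$$

where player 2 is the defector. Near the threshold, (1) gives $J_k'/J_k\to2r/(2\bar f+\bar u_k)$.

For example, take five identical regions with $\bar c=1/25$. The grand coalition has $\bar u=1$. A defection gives $(\bar u_1,\bar u_2)\approx(0.426,0.036)$.

Far from the threshold, a member's relative loss is $2/e\approx0.736$ and a defector's is about $0.656$, so defection pays. At the threshold, $2\bar f+\bar u_k$ equals $1$ for the coalition and about $1.112$ for the defector. The member's loss is steeper there and ends at the same level, so it is lower just before the threshold. By Theorem 2, the grand coalition becomes stable at a single temperature and then remains stable.

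### B. Stable Coalitions along the Approach

Table 1 evaluates (6) and (7). Distance is measured in years of unabated warming, $(\underline T-T)/E$.

**Table 1. Stable coalition size with many regions ($A=0.45$, $r=0.03$)**

| Distance to threshold | Share abated $a$ | $\mu(T)$ | Stable size |
|---|---|---|---|
| $\to\infty$ | $\to0$ | 3.77 | 3 |
| 26.8 | 0.10 | 4.60 | 4 |
| 10.4 | 0.20 | 5.90 | 5 |
| 3.5 | 0.30 | 8.25 | 8 |
| 0.6 | 0.40 | 13.81 | 13 |

The table is an illustration, not a calibration. It requires stakes large enough for uncoordinated regions to abate a substantial share of emissions. Even then, most members join late.

### C. Sensitivity to the Hazard and to Continuous Damages

Now let tipping arrive with the CCDZ hazard $H(T)=\chi\max(0,T-\underline T)$ and leave player $k$ with a fixed total loss $L_k$. Before tipping, player $k$ suffers a nondecreasing Lipschitz flow damage $D_k(T)\in[0,rL_k]$.

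**Proposition 2.** *Suppose that (2) holds strictly. For every $\chi>0$, this stochastic game has a differentiable equilibrium on the whole real line. These equilibria can be chosen so that, as $\chi\to\infty$ and $\max_k\sup D_k\to0$, their losses converge to those of the approach game at every $T<\underline T$.*

*Proof.* See Appendix A.2.

At any given temperature, strict stability comparisons between strictly admissible coalitions therefore survive a sufficiently steep hazard and sufficiently small continuous damages.

### D. Contributions to a Discrete Project

Suppose that $N\ge2$ agents exert efforts $e_k$ at costs $e_k^2/(2b_k)$. Progress obeys $\dot X=\sum_ke_k$, and rewards arrive on completion. The HJB system of this game is (1) with $E=0$ and $u_k=-e_k$.

The calculation in Appendix B.1 applies with $\log(-\xi)$ in place of $\log\xi$. Along any smooth solution with positive, distinct efforts, the quantities

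$$
I_k=\Big(\sum_{j\ne k}e_j\Big)\prod_{j\ne k}\frac{e_k}{e_k-e_j}
\qquad\text{and}\qquad
rX-\sum_ke_k-\sum_kI_k\log e_k
$$

are constant. This integrates the asymmetric version of Kessing's game.

## III. Conclusions

When damages begin at a known threshold, the differentiable equilibrium of the approach can be solved exactly for any number of unequal players. For identical regions with a fixed tipping loss and no policy instruments, warming can only enlarge the largest internally stable coalition. The contraction found by CCDZ therefore does not follow from a tipping threat alone.

Two limits remain. The conserved quantities require zero damages below the threshold, and Proposition 2 extends the membership comparisons only to small damages, so we make no claim about the CCDZ calibration. We also exclude discontinuous strategies, through which regions might coordinate on stopping short of the threshold. Such strategies are the natural next subject, particularly when (2) fails.

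## Appendix A: Existence and Uniqueness of Equilibrium

Throughout the appendices, write

$$
\sigma_k=\frac{u_k}{f+u_k},\qquad \sigma=\sum_k\sigma_k.
$$

The function $G(\cdot\,;c)$ is convex, and strictly so if $c\neq0$. When $f>0$ and $u\ge0$, (1) gives $G(f;c)=E$ and $G_f(f;c)=1-\sigma$.

### A.1. Proof of Proposition 1

Steps 1–3 consider an arbitrary differentiable equilibrium.

**Step 1: Abatement is nonnegative.** Losses are nonnegative, so a zero of $c_k$ is a minimum. By (1), $c_k=0$ if and only if $u_k=0$.

Suppose that $u_k(T_1)<0$. Then $c_k$ increases as $T$ falls from $T_1$ and cannot reach zero. Hence $u_k<0$ on $(-\infty,T_1]$. On some half-line, therefore, each $u_j$ is either negative throughout or nonnegative throughout. The nonnegative ones are integrable there, since $c_j'=2ru_j$ and $c_j\ge0$.

However, $c_k>0>u_k$ implies $2f+u_k<0$. Thus $\sum_{j\ne k}u_j>E$ on that half-line, which contradicts integrability. So $u\ge0$, each $c_k$ is nondecreasing, and $U$ is integrable at $-\infty$.

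**Step 2: $f>0$ and $\sigma<1$.** There are arbitrarily low temperatures with $U<E/2$, and both inequalities hold at each of them. Starting from one, suppose that an inequality first fails at $T_2<\underline T$.

If $f(T_2)>0$, then $\sigma(T_2)=1$, so $E$ is the minimum of $G(\cdot\,;c(T_2))$. Some $u_k(T_2)$ is positive, so $c_k$ strictly increases. Just above $T_2$ we then have $G(f;c)>E$ for every $f>0$, a contradiction.

If $f(T_2)=0$, then $\sigma_k\to1$ from the left for every player with $u_k(T_2)>0$. There is therefore exactly one such player, with $u_k(T_2)=E$ and $c_k(T_2)=E^2$. Just above $T_2$,

$$
E\ge f+u_k=\sqrt{f^2+c_k}>E,
$$

again a contradiction.

**Step 3: Boundary values and uniqueness.** Since $G_f>0$, the implicit function theorem shows that $u$ is smooth. Differentiating (1) gives $u_k'=\sigma_k(r+U')$. Summing yields $r+U'=r/(1-\sigma)$. In the variable $s=rT+U$, therefore,

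$$
\frac{du_k}{ds}=\frac{u_k}{f+u_k},\qquad
\frac{df}{ds}=-\sigma,\qquad
\frac{dT}{ds}=\frac{1-\sigma}r. \tag{A1}
$$

The $u_k$ are nondecreasing and bounded, so they have limits $\bar u_k$ at the threshold. Since $\sigma\ge U/E$, we have $U'\ge rU/f$. Consequently,

$$
t^*-\frac{\underline T-T}E
=\int_T^{\underline T}\frac U{Ef}\,dT
\le\frac{\bar U-U(T)}{rE}. \tag{A2}
$$

Thus $t^*\to0$ as $T\uparrow\underline T$, and so $J_k\to L_k$. The linear equation $c_k'=2rc_k/(2f+u_k)$ now shows that $c_k$ and $u_k$ are positive everywhere. Together with (A2), this proves the bounds on the delay.

In the limit, $G(\bar f;\bar c)=E$ and $G_f(\bar f;\bar c)\ge0$. Hence (2) holds, $\bar f$ is the largest root, and (3) follows. The vector field in (A1) is smooth near $\bar u$, because $\bar f+\bar u_k>0$. Uniqueness for ordinary differential equations gives uniqueness of the equilibrium.

**Step 4: Existence.** Assume (2), define $\bar u$ by (3), and solve (A1) backward from $(\bar u,\underline T)$. Initially $\sigma\le1$.

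As $s$ falls, each $u_k$ decreases, while $f+u_k$ stays in $[\bar f+\bar u_k,E]$. The solution therefore exists for all lower $s$, and each $u_k$ stays positive and tends to zero. Also, $f$ increases and $\sigma$ strictly decreases. Thus $T$ is a smooth coordinate ranging over $(-\infty,\underline T)$.

Set $c_k=u_k(2f+u_k)$. Then $dc_k/ds=2u_k(1-\sigma)$, so (1) holds. The function $J_k=c_k/(2rb_k)$ is bounded and tends to $L_k$. If player $k$ deviates to a locally square-integrable control $g(t)$, then until arrival

$$
\frac d{dt}\big[e^{-rt}J_k(T)\big]+e^{-rt}\frac{g^2}{2b_k}
=e^{-rt}\frac{(g-u_k(T))^2}{2b_k}. \tag{A3}
$$

Integrating to $t^*$ shows that the deviation costs at least $J_k$, with equality for $g=u_k$. ∎

### A.2. Proof of Proposition 2

On the box $\prod_k[0,\bar c_k]$, strictness of (2) makes the largest root $f(c)$ of $G(f;c)=E$ positive and simple. Hence

$$
\hat u_k(c)=\sqrt{f(c)^2+c_k}-f(c)
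$$

is Lipschitz there. Extend it to $\mathbb R^N$ by projecting onto the box. Then $0\le\hat u_k\le E$, and $\hat u_k=0$ whenever $c_k\le0$.

For $\overline T>\underline T$, solve

$$
b_kJ_k'=\hat u_k(c),\qquad
c_k=2b_k\big[(r+H)J_k-HL_k-D_k\big] \tag{A4}
$$

backward from $J_k(\overline T)=L_k$. Since $J_k'\ge0$, we have $J_k\le L_k$, and so $c_k\le\bar c_k$.

The inequality $c_k\ge0$ is equivalent to

$$
J_k\ge\underline J_k:=L_k-\frac{rL_k-D_k}{r+H}.
$$

The function $\underline J_k$ is nondecreasing and lies in $[0,L_k]$. If $J_k<\underline J_k$ somewhere, then $J_k$ would remain constant and below $\underline J_k$ at all higher temperatures. This contradicts the terminal condition. Hence $c$ stays in the box.

These solutions are uniformly bounded and uniformly Lipschitz. Letting $\overline T\to\infty$, the Arzelà–Ascoli theorem gives a bounded solution of (A4) on $\mathbb R$ with $c$ in the box. The strategies $u_k=\hat u_k(c)$ are locally Lipschitz, and

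$$
(r+H)J_k=D_k+HL_k+\frac{u_k^2}{2b_k}+fJ_k'.
$$

The verification (A3) applies with discount factor $\exp(-\int(r+H)\,dt)$ and additional flow cost $D_k+HL_k$. The profile is therefore an equilibrium.

Finally, for every $h>0$, the bounds $J_k(\underline T+h)\ge\underline J_k(\underline T+h)$ and $J_k'\le E/b_k$ give

$$
0\le L_k-J_k(\underline T)\le\frac{rL_k}{\chi h}+\frac{Eh}{b_k}.
$$

Taking $h=\chi^{-1/2}$ shows that $J_k(\underline T)\to L_k$. Below the threshold, (A4) differs from the approach game's system only through $D$. Gronwall's inequality gives the stated convergence. ∎

## Appendix B: Proofs of the Main Theorems

### B.1. Proof of Theorem 1

**Part 1.** Given $f(s)$, all the $u_k$ solve the same scalar equation in (A1). Their order and ties are therefore those of $\bar u$, and hence those of the stakes.

Let $\Pi(\xi)=\xi^{N-1}/\prod_k(\xi-u_k)$, so that $R=(\xi+f)\Pi$. By (A1),

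$$
\frac{\partial_sR}\Pi
=-\sigma+\sum_k\sigma_k\frac{\xi+f}{\xi-u_k}
=\sum_k\frac{u_k}{\xi-u_k}.
$$

Direct differentiation also gives

$$
\frac{\partial_\xi(\xi\Pi)}\Pi
=N-\sum_k\frac\xi{\xi-u_k}
=-\sum_k\frac{u_k}{\xi-u_k}.
$$

Therefore

$$
\partial_sR=-\partial_\xi(\xi\Pi). \tag{B1}
$$

Integrate (B1) around a small circle enclosing one pole. The right side integrates to zero, so the residue is constant. At a simple pole, the residue is (4).

**Part 2.** Take a contour in the right half-plane enclosing all the poles. By (B1) and integration by parts,

$$
\frac{d\Lambda}{ds}
=-\frac1{2\pi i}\oint\log\xi\;\partial_\xi(\xi\Pi)\,d\xi
=\frac1{2\pi i}\oint\Pi\,d\xi=1.
$$

The last equality holds because $\Pi\sim1/\xi$ at infinity. Since $s=rT+U$, (5) follows.

**Part 3.** Using $1/(f+u_k)=(1-\sigma_k)/f$,

$$
\frac d{ds}\log\Big(f^{N-1}\prod_ku_k\Big)
=\frac{-(N-1)\sigma+N-\sigma}f
=\frac{N(1-\sigma)}f.
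$$

Dividing by $dt/ds=(1-\sigma)/(rf)$ gives $Nr$.

**Part 4.** Use the distinct abatement levels $v_1,\dots,v_p$, with multiplicities $n_1,\dots,n_p$, as coordinates. At a point of the orbit, including $\bar u$, consider a tangent vector $\delta v$ that leaves every residue unchanged to first order.

The variation $\delta R$ vanishes at infinity and has zero residues. Its pole at $v_j$ has order at most $n_j+1$. Hence $\delta R=-Q'$, where $Q$ is rational, bounded at infinity, and has poles of order at most $n_j$.

Normalize $Q(0)=0$. Since $\delta R=O(\xi^{N-1})$ at zero, we have $Q=O(\xi^N)$. The polynomial $Q\prod_k(\xi-u_k)$ has degree at most $N$, so it equals $C\xi^N$. Thus $Q=C\xi\Pi$, and (B1) gives $\delta R=C\partial_sR$.

The coefficient of $(\xi-v_j)^{-n_j-1}$ in $\delta R$ is a nonzero multiple of $\delta v_j$. It follows that $\delta v=C\,dv/ds$. The residues therefore have rank $p-1$, and their common level set is locally the orbit itself.

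Any solution as in part 4 thus lies on the orbit near the threshold. The condition $u\le\bar u$ places it on the backward part, where (5) identifies a unique point. The temperatures at which it agrees with the equilibrium form a nonempty set. This set is closed by continuity and open by the same local argument, so it is all of $(-\infty,\underline T)$. ∎

### B.2. Proof of Theorem 2

We compare the two games at equal losses.

**Step 1: Largest and smallest players.** For any player $k$, put $z=2f+u_k$. Let $x$ be the logarithm of any fixed positive multiple of $J_k$. Equations (1) and (A1) give

$$
\frac{dT}{dx}=\frac z{2r},\qquad
\frac{dz}{dx}=-\frac z2\cdot\frac{2\sigma-\sigma_k}{1-\sigma}. \tag{B2}
$$

For fixed $\sigma_k$, the last fraction is strictly increasing in $\sigma<1$. Define $\sigma^0=U/(f+u_k)$. Since $f+u_k-U=z-E$, we have $\sigma^0<1$ exactly when $z>E$. In that case,

$$
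\frac{2\sigma^0-\sigma_k}{1-\sigma^0}=\frac{2E-z}{z-E}.
$$

If $k$ is a largest player, then $\sigma^0\le\sigma<1$. Hence $z>E$ and

$$
\frac{dz}{dx}\le-\frac{z(2E-z)}{2(z-E)}. \tag{B3}
$$

If $k$ is a smallest player, then $\sigma\le\sigma^0$, so the reverse of (B3) holds whenever $z>E$. Each inequality is strict unless all stakes in its game are equal.

**Step 2: Comparing the games.** Fix a member $i$, and write

$$
J^{\rm in}=\omega_iJ_{\mathcal S}(\cdot\,;\mathcal S),\qquad
J^{\rm out}=J_i(\cdot\,;\mathcal S\setminus\{i\}).
$$

Both increase strictly from zero. On their common range, define

$$
\delta(x)=(J^{\rm in})^{-1}(e^x)-(J^{\rm out})^{-1}(e^x).
$$

Region $i$ weakly prefers membership at $T$ exactly when $x=\log J^{\rm in}(T)$ lies in the domain of $\delta$ and $\delta(x)\ge0$. By (B2),

$$
2r\,\delta'=z^{\rm in}-z^{\rm out}. \tag{B4}
$$

At a critical point of $\delta$, we have $z^{\rm out}=z^{\rm in}>E$. Step 1 then gives $\delta''<0$. Thus $\delta$ has no interior local minimum, and $\{\delta\ge0\}$ is an interval. Intersecting the corresponding temperature intervals over members proves part 1.

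Under the condition in part 2, the domain of $\delta$ is the whole range of $\log J^{\rm in}$, and $\delta$ has a nonnegative limit at its right endpoint. Suppose that $\delta(x_0)\ge0$ and $\delta(x_1)\le0$ for some $x_1>x_0$. Then $\delta$ would have an interior local minimum, which is impossible. This proves part 2. ∎

### B.3. Proof of Theorem 3

Both continuation losses now equal $L$, so $\delta$ tends to zero at its right endpoint. By Theorem 2 and (B4), internal stability at any temperature requires

$$
\bar z^{\rm in}\le\bar z^{\rm out}. \tag{B5}
$$

Conversely, strict inequality in (B5) implies internal stability near the threshold.

**Step 1: The condition at the threshold.** Divide $E$, $f$, and $u$ by $\sqrt{\bar c}$. For size $m$, the function $G$ becomes

$$
G_m(t)=\sqrt{t^2+m^2}+(n-m)\big(\sqrt{t^2+1}-t\big).
$$

In Steps 1–3, let $f$ be the largest root of $G_m=E$, and put

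$$
z=f+\sqrt{f^2+m^2},\qquad
\phi=\frac{z-1/z}2,\qquad
d=\phi-f=\frac{m^2-1}{2z}.
$$

Then $z=\bar z^{\rm in}=\phi+\sqrt{\phi^2+1}$. Condition (B5) therefore says that the largest root of $G_{m-1}=E$ is at least $\phi$. Since $G_{m-1}$ is convex and $G_{m-1}(f)\le E$, this is equivalent to $G_{m-1}(\phi)\le E$, that is,

$$
G_m(\phi)-G_m(f)\le\Delta:=G_m(\phi)-G_{m-1}(\phi). \tag{B6}
$$

Strictness in (B6) implies strictness in (B5). We have

$$
\Delta=\sqrt{\phi^2+m^2}-\sqrt{\phi^2+(m-1)^2}-\big(\sqrt{\phi^2+1}-\phi\big)\le\frac m\phi,
$$

and $\Delta\sim m/\phi$ when $m\to\infty$ and $m/\phi\to0$. Moreover,

$$
G_m''(t)=\frac{m^2}{(t^2+m^2)^{3/2}}+\frac{n-m}{(t^2+1)^{3/2}}
$$

is decreasing for $t\ge0$. Thus (B6) implies

$$
G_m'(f)\,d+\tfrac12G_m''(\phi)\,d^2\le\frac m\phi, \tag{B7}
$$

where both terms on the left are nonnegative.

**Step 2: The upper bound.** Consider any sequence satisfying (B5) with $m\to\infty$. Since $z\ge m$, we have $\phi\sim z/2$ and $\phi^2+m^2\le2z^2$.

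Keeping only the first term of $G_m''$ in (B7) gives $m^6/z^5=O(m/z)$. Hence $m/z\to0$, so $f\sim\phi$ and $d\sim m^2/(4f)$. The first term in (B7) then gives $G_m'(f)=O(1/m)$. On the other hand,

$$
1-G_m'(f)=o(1)+(1+o(1))\frac{n-m}{2f^2}.
$$

It follows that $n\sim2f^2$ and $E=G_m(f)\sim2f$. In the original units,

$$
\frac{E^2}{n\bar c}\to2. \tag{B8}
$$

Finally, $G_m''(\phi)\sim2/f$, so (B7) yields

$$
m^3\le(16+o(1))f^2=(8+o(1))n.
$$

**Step 3: Attaining the bound.** Fix $\gamma\in(0,2)$ and let $m=\lfloor\gamma n^{1/3}\rfloor$. Choose $L$ so that, in the rescaled units, $E=\min G_m$. Then $G_m'(f)=0$.

For each $t>0$, we have $G_m'(t\sqrt n)\to1-1/(2t^2)$. Hence $f\sim\sqrt{n/2}$, $d\sim m^2/(4f)$, and $\phi\sim f$. The ratio of the left side of (B6) to its right side is at most

$$
\frac{G_m''(f)\,d^2}{2\Delta}\sim\frac{m^3}{16f^2}\to\frac{\gamma^3}8<1.
$$

For large $n$, size $m$ is therefore internally stable near the threshold. Together with Step 2, this proves part 2.

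**Step 4: Fixed sizes.** For part 1, choose units with $E=r=1$, so that $\bar c=2A(1-A)/n$. Since $A<\frac12$, (B8) fails. Internally stable sizes are therefore bounded uniformly in $n$ and $T$, and it suffices to consider each fixed $m\ge2$.

For sizes $m$ and $m-1$, the function $G$ converges locally uniformly on $f>0$ to $f+A(1-A)/f$. Both sizes are admissible for large $n$, and $\bar f\to1-A$. As $f\ge\bar f$, every player's abatement is $O(1/n)$, uniformly in temperature.

Parametrize both games by $y\in(0,1]$, the member's or defector's loss divided by $L$. In the size-$m$ game, let $u$ be the coalition's abatement and $v$ an outsider's. Put

$$
a^{\rm in}=1-\frac{z^{\rm in}}2=U-\frac u2.
$$

The conserved quantity (4) gives

$$
1-\frac vu=\Big(1-\frac{\bar v}{\bar u}\Big)
\Big(\frac{f+u}{\bar f+\bar u}\Big)^{1/(n-m)}.
$$

By (1), $n\bar v\to A$, $n\bar u\to m^2A$, and $m^2\bar v/\bar u=(2\bar f+\bar u)/(2\bar f+\bar v)$. Consequently, uniformly in $y$,

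$$
m^2\frac vu=1+\frac{m^2-1}nB(a^{\rm in})+o(1/n),\qquad
B(t)=\frac A{2(1-A)}-\log\frac{1-t}{1-A}. \tag{B9}
$$

Since $uz^{\rm in}=m^2\bar cy$ and $a^{\rm in}/u=\frac12+(n-m)v/u$, we obtain

$$
2a^{\rm in}(1-a^{\rm in})
=\bar cy\Big[n-m+\frac{m^2}2+(m^2-1)B(a^{\rm in})+o(1)\Big].
$$

In the defector's game, (B9) for size $m-1$ shows that the ratio of coalition to outsider abatement tends uniformly to $(m-1)^2$. For $m=2$, that ratio is exactly one. With $a^{\rm out}=1-z^{\rm out}/2$, the same calculation gives

$$
2a^{\rm out}(1-a^{\rm out})
=\bar cy\Big[n-m+\frac12+(m-1)^2+o(1)\Big].
$$

Both $a^{\rm in}$ and $a^{\rm out}$ are at most $A+o(1)$. They therefore converge uniformly to the smaller root $a$ of $a(1-a)=yA(1-A)$. Subtracting the last two displays gives, uniformly in $y$,

$$
\frac{n(a^{\rm in}-a^{\rm out})}y\to
\frac{A(1-A)(m-1)}{1-2a}\Big[(m+1)B(a)-\frac{m-3}2\Big].
$$

By (B4), $\delta=\int_y^1(a^{\rm in}-a^{\rm out})\,dy/y$. Substituting $A(1-A)\,dy=(1-2a)\,da$ yields

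$$
n\delta\to(m-1)\int_a^A\Big[(m+1)B(t)-\frac{m-3}2\Big]dt
=\frac{(m-1)(A-a)}2\big[4-(m+1)\Gamma\big]. \tag{B10}
$$

The last equality holds because $\Gamma$ in (7) is the mean of $1-2B$ over $[a,A]$.

Likewise, (B2) gives $\underline T-T=\int_y^1(1-a^{\rm in})\,dy/y$. This converges locally uniformly to the right side of (6), which is strictly monotone in $a$. At a fixed temperature, the limit $a$ is therefore the solution of (6).

By (B10), for large $n$ a size $m\ge2$ is strictly internally stable if $m<\mu(T)$ and unstable if $m>\mu(T)$. Hence $\lfloor\mu(T)\rfloor$ is the largest internally stable size and is externally stable, while every smaller size attracts an entrant.

**Step 5: The range of $\mu$.** The function $1-2B$ is strictly decreasing and equals $(1-2A)/(1-A)>0$ at $A$. Its mean $\Gamma$ is therefore positive and strictly decreasing in $a$. Thus $\mu$ increases strictly with temperature and tends to $(3-2A)/(1-2A)$.

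As $a\to0$,

$$
\Gamma\to-\frac2A\log(1-A)-\frac1{1-A}
=1-\sum_{j\ge2}\frac{j-1}{j+1}A^j.
$$

For $A\in(0,\frac12)$, this limit lies in $(4\log2-2,\,1)$. The limit of $\mu$ therefore lies in $(3,4.18)$. ∎
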